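# On the One-Pixel Sensitivity of Deep Convolutional Networks and Their Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the depth at which a wide, randomly initialized ReLU convolutional network can be fooled by changing one pixel within its valid range. For inputs of side $N$ in spatial dimension $d\le 3$, with a fully connected or a global average pooling head, the transition occurs at depth of order $N^2/(\log N)^{2/d}$. The fraction of vulnerable images follows an explicit error-function law. A single deep output unit is vulnerable on almost all images when $d\le3$ and on almost none when $d\ge4$. The proofs rest on a classification of the infinite-depth limits of convolutional kernels. It shows that, for perturbations of finite size, the effective receptive field is a very singular solution of a nonlinear heat equation and is not Gaussian.

## 1 Introduction

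Convolutional neural networks (CNNs) can often be made to change their answer by editing a single pixel. Su, Vargas and Sakurai [24] did so for about two thirds of the CIFAR-10 images and a sixth of the ImageNet images they tested.

Existing theory does not produce this effect in ReLU networks. Isoperimetry yields attacks on about $\sqrt n$ out of $n$ pixels [22]. Shamir et al. [23] explain attacks on a few pixels, but they allow unbounded values and point out that their analysis does not directly apply to images. For random fully connected networks of fixed depth, order $\sqrt{n/\log n}$ bit flips are necessary [9]. This leaves open whether bounded one-pixel attacks arise from the convolutional ReLU architecture itself and, if they do, at what depth.

We settle this question for wide networks with random weights. Our starting point is the spectral analysis of Geifman, Galun, Jacobs and Basri [11]. They expand a convolutional kernel as a power series with one variable per pixel and nonnegative coefficients. They then control it in two ways: by counting paths in the network, and by equating all variables, which gives the fully connected kernel. Applied to the effect of one pixel at depth $L$, these two devices give bounds of order $L^{-d/2}$ and $L^{-2}$. The second is also the effect of replacing the entire image, and the two cross at $d=4$.

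We prove the following.

1. For $d\le3$, every infinite-depth limit of the convolutional Gaussian process kernel (CGPK) and neural tangent kernel (CNTK) is determined by a nonlinear heat equation whose initial data record where the two images differ.
2. For $d\le3$, one pixel moves a deep unit by a constant fraction of the amount by which a new image would. This fails for $d\ge4$. We also obtain the limiting noise sensitivity of a unit in every dimension.
3. For $d\le3$ and both standard classification heads, the fraction of images that admit a one-pixel attack tends to $\operatorname{erf}\sqrt\tau$. For planar images, $\tau$ is a constant multiple of $L\log N/N^2$.

For binary images, the statements about attacks and noise also hold at polynomial width. We make no claim about trained networks.

## 2 Preliminaries and notations

The pixel set is $\Lambda=(\mathbb Z/N\mathbb Z)^d$, and $n=N^d$. As in [11], each pixel of an image $x$ is a unit vector $x_i\in\mathbb S^{\zeta-1}$. We allow $\zeta=1$, which gives binary images. Random images are uniformly distributed. We write $(s_ax)_i=x_{i+a}$ and identify arrays on $\Lambda$ with periodic arrays on $\mathbb Z^d$.

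Filters are supported on $Q=\{-r,\dots,r\}^d$, $r\ge1$. Set
$$Pu(i)=\frac1{|Q|}\sum_{a\in Q}u(i+a),\qquad p_l=P^l\mathbf 1_0,\qquad \sigma^2=\frac{r(r+1)}3,\qquad \xi=\sigma\sqrt L .$$
Thus $p_l$ is the normalized number of paths through $l$ layers. We use the central and local limit theorems for $p_l$, and the bounds $\|p_l\|_\infty\le Cl^{-d/2}$ and $\|p_l(\cdot+j)-p_l\|_1\le C|j|/\sqrt l$ [17].

Throughout, $c=2\sqrt2/(3\pi)$ and $A=4/c^2=9\pi^2/2$. The parameters $d,r,\zeta$ are fixed, $C$ denotes constants independent of $L$ and $N$, and limits are taken as $L,N\to\infty$. All proofs appear in the appendix.

### 2.1 The network model

We use the architecture of [11] in $d$ dimensions. It has $m$ channels, a $1\times1$ layer, and $L$ convolution layers:
$$f^{(0)}_i=\mathrm{ReLU}(W^{(0)}x_i),\qquad f^{(l)}_i=\mathrm{ReLU}\Big(\sqrt{\tfrac{2}{m|Q|}}\sum_{a\in Q}W^{(l)}_af^{(l-1)}_{i+a}\Big).$$
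The three heads are one unit of an equivariant network, a fully connected layer, and global average pooling:
$$f^{\rm Eq}=\sqrt{\tfrac2m}\langle \mathbf w,f_0^{(L)}\rangle,\quad f^{\rm Tr}=\sqrt{\tfrac2{mn}}\sum_i\langle \mathbf w_i,f_i^{(L)}\rangle,\quad f^{\rm GAP}=\tfrac1n\sqrt{\tfrac2m}\sum_i\langle \mathbf w,f_i^{(L)}\rangle .$$
All weights are independent standard Gaussians.

The raw output of a deep ReLU network is dominated by a constant. We therefore choose the output bias that centers it, and classify by the sign of $\hat f=f-\int f(z)\,dz$.

Let $B(x)$ be the set of images that differ from $x$ in at most one pixel. We call $x$ *vulnerable* if $\hat f(x)\hat f(z)<0$ for some $z\in B(x)$. The fraction of vulnerable images is denoted $\mathcal V(f)$. It is a random variable, since it depends on the weights.

### 2.2 CGPK and CNTK

Let $\kappa_0(s)=1-\arccos(s)/\pi$ and $\kappa_1(s)=s\kappa_0(s)+\sqrt{1-s^2}/\pi$. For images $x,z$, put $\Sigma_i^{(0)}=\kappa_1(\langle x_i,z_i\rangle)$ and $\Theta^{(0)}_i=\Sigma^{(0)}_i+\langle x_i,z_i\rangle\kappa_0(\langle x_i,z_i\rangle)$. In the standard normalization, the CGPK and CNTK satisfy [2, 21]
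$$\Sigma^{(l+1)}=\kappa_1(P\Sigma^{(l)}),\qquad \Theta^{(l+1)}=\kappa_0(P\Sigma^{(l)})\,P\Theta^{(l)}+\Sigma^{(l+1)} .$$
As $m\to\infty$, the heads become centered Gaussian fields with covariances
$$K^{\rm Eq}=\Sigma_0^{(L)},\qquad K^{\rm Tr}=\frac1n\sum_i\Sigma_i^{(L)},\qquad K^{\rm GAP}(x,z)=\frac1n\sum_aK^{\rm Tr}(x,s_az).$$
Except in Theorem 3.7, we work with continuous versions of these fields. By rotation invariance, $\lambda_0=\int K(x,z)\,dz$ depends neither on $x$ nor on the head. Hence $\hat f$ has covariance $K-\lambda_0$.

## 3 The pixel sensitivity of deep CNNs

We first derive the two basic bounds (Sec. 3.1) and the infinite-depth limit (Sec. 3.2). We then compute the response to one pixel (Sec. 3.3) and apply it to the three heads (Sec. 3.4 and 3.5).

### 3.1 Bounds from the pixelwise structure

Let $\phi(u)=1-\kappa_1(1-u)$ on $[0,2]$, let $\phi=1$ on $[2,\infty)$, and define $Tu=\phi(Pu)$. The *discrepancy* of two images is the array $u=1-\Sigma^{(0)}$. It takes values in $[0,1]$ and satisfies
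$$\tfrac14|x_i-z_i|^2\le u(i)\le\tfrac12|x_i-z_i|^2,\qquad 1-\Sigma^{(l)}=T^lu .$$
The next lemma restates the devices of [11] in these terms.

**Lemma 3.1.** *The map $T$ is monotone and subadditive on nonnegative arrays. For arrays $u,v$ with values in $[0,1]$:*

1. *(Power series.) $1-T^Lu(0)=\sum_{\mathbf k}b_{\mathbf k}\prod_i(1-u(i))^{k_i}$, where $b_{\mathbf k}\ge0$, $\sum b_{\mathbf k}=1$ and $\sum k_ib_{\mathbf k}=p_L(i)$.*
2. *(Paths.) $|T^lu-T^lv|\le P^l|u-v|$. In particular, $T^lu\le P^lu$.*
3. *(Diagonal.) $T^lu\le\phi^{\circ l}(1)\le A/l^2$. Moreover, $\phi^{\circ l}(a)\sim A/l^2$ for each $a\in(0,1]$.*

The derivative with respect to pixel $i$ counts each monomial $k_i$ times. Negating that pixel counts each monomial that contains it only once. The gap between these two counts drives our results.

**Lemma 3.2.** *Let $(u(i))_{i\in\Lambda}$ be i.i.d., with a fixed law on $[0,1]$ that is not concentrated at $0$. Then $\mathbb E\,T^Lu(0)\sim A/L^2$. In particular, $\omega:=1-\lambda_0\sim A/L^2$.*

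So $A^{-1}L^2T^Lu$ measures the effect of a perturbation relative to the effect of drawing a new image.

### 3.2 Kernels of infinite depth

To an array $u$ we attach the measure
$$[u]=A^{-1}L^2\xi^{-d}\sum_{i\in\mathbb Z^d}u(i)\,\delta_{i/\xi}.$$
An *initial trace* is a pair $(S,\mu)$, where $S\subseteq\mathbb R^d$ is closed and $\mu$ is a nonnegative Radon measure on its complement. Measures *converge to* $(S,\mu)$ if they converge vaguely to $\mu$ off $S$, and the mass of every open set meeting $S$ tends to infinity.

We use the following theorem of Marcus and Véron [20]. For $1<p<1+2/d$ and each initial trace $(S,\mu)$, there is exactly one nonnegative classical solution of $\partial_tU=\Delta U-U^p$ on $(0,\infty)\times\mathbb R^d$ such that $U(t,y)\,dy\to(S,\mu)$ as $t\to0$. After rescaling, this applies to
$$\partial_tU=\tfrac12\Delta U-2U^{3/2}\tag{1}$$
when $d\le3$. We denote the solution by $U_{S,\mu}$.

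**Theorem 3.3.** *Let $d\le3$ and let $u^L:\mathbb Z^d\to[0,1]$ be arbitrary. Then $[u^L]$ converges to an initial trace along some subsequence. Whenever $[u^L]\to(S,\mu)$, the following limits hold locally uniformly on $(0,\infty)\times\mathbb R^d$.*

1. *$A^{-1}L^2\,T^{\lfloor tL\rfloor}u^L(\lfloor\xi y\rfloor)\to U_{S,\mu}(t,y)$.*
2. *If $u^L$ is the discrepancy of two images, then $L^{-1}\Theta^{(\lfloor tL\rfloor)}_{\lfloor \xi y\rfloor}\to V(t,y)$. Here $V$ is the unique mild solution with $|V|\le t$ of*
$$\partial_tV=\tfrac12\Delta V-3\sqrt{U_{S,\mu}}\,V+1 .$$

For $S=\mathbb R^d$ we recover the fully connected limits $U=t^{-2}$ and $V=t/4$ of [13]. A single altered pixel has mass of order $L^{2-d/2}\to\infty$, so it already creates a point of $S$.

### 3.3 Positional bias of a finite perturbation

By uniqueness and scaling, $U_{\{0\},0}(t,y)=t^{-2}F(|y|/\sqrt t)$, where
$$F''+\Big(\frac{d-1}{s}+s\Big)F'+4F-4F^{3/2}=0,\qquad F'(0)=0.\tag{2}$$
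This is the very singular solution of Brezis, Peletier and Terman [5]. Put $I_d=\int_{\mathbb R^d}F(|y|)\,dy$.

In any dimension, let $e_l=T^l\mathbf 1_0$ be the response to negating one pixel, and let $M_l=\|e_l\|_1$.

**Theorem 3.4.**

1. *Let $d\le3$. Suppose that $u^L:\mathbb Z^d\to[0,1]$ is supported within distance $o(\sqrt L)$ of the origin and that $L^{2-d/2}\|u^L\|_1\to\infty$. Then*
$$\sup_i\big|A^{-1}L^2\,T^Lu^L(i)-F(|i|/\xi)\big|\to0,\qquad A^{-1}L^2\|T^Lu^L\|_1\sim I_d\,\xi^d .$$
*The profile $F$ is positive, decreasing and not Gaussian, and $(1-d/4)^2<F(0)<1$.*
2. *Let $d\ge4$, and let $\varphi$ be the standard Gaussian density on $\mathbb R^d$. Then $\sup_i|\xi^de_L(i)/M_L-\varphi(i/\xi)|\to0$. For $d\ge5$, $M_L$ has a positive limit. For $d=4$,*
$$M_L\sim A\Big(\frac{9\pi\sigma^2}{2\log L}\Big)^2 .$$

The Gaussian receptive field of Luo et al. [19] describes derivatives. For $d\le3$ it ceases to apply once $\|x-z\|_2\gg L^{d/4-1}$. Beyond that size, the response no longer depends on the amplitude of a localized perturbation. In particular, one pixel has the same limiting effect as a whole patch of side $o(\sqrt L)$.

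### 3.4 The equivariant network

Here we take $N=2rL+1$, so that the image is the receptive field of the unit. Let $x^\epsilon$ be obtained from a random image $x$ by negating each pixel independently with probability $\epsilon$. Define
$$\mathrm{NS}_\epsilon(f)=\mathbb P_{x,x^\epsilon}\big(\hat f(x)\hat f(x^\epsilon)<0\big),\qquad J_L=A^{-1}L^2M_L .$$

**Theorem 3.5.** *The following limits hold in probability.*

1. *$\mathcal V(f^{\rm Eq})\to1$ if $d\le3$, and $\mathcal V(f^{\rm Eq})\to0$ if $d\ge4$.*
2. *If $\epsilon_LJ_L\to\theta\in[0,\infty]$, then $\mathrm{NS}_{\epsilon_L}(f^{\rm Eq})\to\pi^{-1}\mathbb E\arccos(1-Y_\theta)$. Here $Y_0=0$ and $Y_\infty=1$. For other values of $\theta$ we have $0<Y_\theta<1$, with*
$$Y_\theta=U_{\Pi,0}(1,0)\quad(d\le3),\qquad Y_\theta=\frac{\theta}{(1+\sqrt\theta)^2}\quad(d\ge4),$$
*where $\Pi$ is a Poisson process on $\mathbb R^d$ of intensity $\theta/I_d$.*

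The critical noise level is thus of order $L^{-d/2}$ for $d\le3$, $L^{-2}\log^2L$ for $d=4$, and $L^{-2}$ for $d\ge5$. For planar images, simply negating the central pixel changes the label with limiting probability $\pi^{-1}\arccos(1-F(0))>0.23$.

### 3.5 Trace and GAP networks

A classification head pools $n$ units, of which about $\xi^d$ react to a given pixel. The attacker, for its part, chooses among many positions and colors. These two effects are measured by
$$\delta=I_d\Big(\frac{\sigma\sqrt L}{N}\Big)^d,\qquad H=\log n+(\zeta-1)\Big(1-\frac d4\Big)\log L .$$
The following is our main result.

**Theorem 3.6.** *Let $d\le3$ and $\zeta\ge1$. Let $L,N\to\infty$ with $\delta H\to\tau\in[0,\infty]$. Then, in probability,*
$$\mathcal V(f^{\rm Tr})\to\operatorname{erf}\sqrt\tau,\qquad \mathcal V(f^{\rm GAP})\to\operatorname{erf}\sqrt\tau .$$

Almost no image is vulnerable when $L\ll N^2/(\log N)^{2/d}$, and almost every image is when $L\gg N^2/(\log N)^{2/d}$. For $d=2$,
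$$\tau=\lim\ (\zeta+1)\,I_2\,\sigma^2\,\frac{L\log N}{N^2}.$$
Counting paths alone would replace $\delta$ by $L^2/(An)$, which is too large by a factor of order $L^{2-d/2}$.

For the trace head, rotation invariance makes the probability that $x$ is vulnerable the same for all $x$. It therefore tends to $\operatorname{erf}\sqrt\tau$ for every prescribed sequence of images as well.

**Theorem 3.7.** *For binary images, Theorems 3.5 and 3.6 hold for networks of any finite width $m\ge n^5L^9$.*

## 4 Related Work

Vargas and Su [26] observed experimentally that a one-pixel change spreads through the layers, and that pixels near a successful one tend to succeed too. On the theoretical side, De Palma, Kiani and Lloyd [9, 10] are closest to us. They bound distances to the decision boundary at fixed depth by studying suprema of the limiting Gaussian field, and we adopt that viewpoint. The works [4, 8] find adversarial examples of small Euclidean norm in random networks, with no restriction on the number of altered pixels. To our knowledge, no earlier result locates the onset of bounded one-pixel attacks in a CNN.

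Jonasson, Steif and Zetterqvist [16] studied noise sensitivity for networks with sign activations (see also [15]). They asked what happens with activations used in practice, such as ReLU. Theorem 3.5 answers this for wide convolutional ReLU networks. It does not address their single-filter models.

Xiao et al. [27] analyzed the linearized spatial spreading of correlations in deep CNNs, and Tamai et al. [25] related signal propagation to absorbing phase transitions. Hayou, Doucet and Rousseau [13] found the large-depth behavior of the critically initialized CNTK, assuming that the first-layer covariance does not depend on position. That assumption excludes localized perturbations. Theorem 3.3 allows arbitrary pairs of images of any size.

The large-time behavior of (1) is classical [5, 12], including the logarithmic correction at the critical exponent. Cortázar, Quirós and Wolanski [6] proved convergence to the very singular solution for a nonlocal equation with a fixed initial datum. Appendix B follows the same scheme of a stationary barrier and a subsolution of small mass. We need it on the lattice, for arbitrary data that vary with $L$.

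Liang and Tran-Bach [18] interpreted fully connected kernels as branching processes. In that language, $e_l$ is a local survival probability of a critical branching random walk with offspring of infinite variance. Related probabilities are studied in [3, 14]. The concentration argument behind Theorem 3.7 is adapted from [7].

## 5 Conclusion

At infinite width, ReLU layers never amplify a perturbation, but they damp large discrepancies faster than small ones. Below dimension four, this damping outpaces the dilution caused by convolution. One pixel then becomes comparable to a new image throughout a region of radius $\sqrt L$. One-pixel attacks appear when that region covers a fraction of order $1/\log n$ of the input. It remains open how training and intermediate downsampling move this threshold.

# Appendix

## A Bounds from the pixelwise structure

Write $\phi(u)=u-g(u)=u(1-h(u))$. Then $g'(u)=\frac2\pi\arcsin\sqrt{u/2}$ on $[0,2]$, and $g'=1$ beyond. So $\phi$ is concave, nondecreasing and 1-Lipschitz. The function $h(u)=\int_0^1g'(su)\,ds$ is nondecreasing and $\frac12$-Hölder, with $h(0)=0$ and $h(2)=\frac12$. On $(0,2]$,
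$$g'(u)\ge\tfrac32c\sqrt u,\qquad h(u)\ge c\sqrt u,\qquad \phi(u)^{-1/2}-u^{-1/2}\ge c/2,\tag{3}$$
and each inequality is an asymptotic equality as $u\to0$.

For an array $u$ with values in $[0,1]$, put $\gamma_j=h(\|PT^ju\|_\infty)\le\frac12$. Induction gives, for $k\le l$,
$$\prod_{j=k}^{l-1}(1-\gamma_j)\;P^{l-k}T^ku\ \le\ T^lu\ \le\ P^{l-k}T^ku.\tag{4}$$

**Proof of Lemma 3.1.** The map $T$ inherits monotonicity and subadditivity from $\phi$. The function $\kappa_1$ has nonnegative Taylor coefficients and $\kappa_1(1)=\kappa_1'(1)=1$. Part 1 follows by composition and the chain rule. Part 2 holds because $\phi$ is 1-Lipschitz. Part 3 follows by comparison with a constant array and the last relation in (3). ∎

**Proof of Lemma 3.2.** The upper bound is Lemma 3.1(3). Jensen's inequality gives $T^jv\ge P^j\phi^{\circ j}(v)$ by induction. Hence, by stationarity,
$$\mathbb E\,T^Lu(0)\ge\mathbb E\,\phi^{\circ(L-k)}(T^ku(0)).$$
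For fixed $k$, the law of $T^ku(0)$ does not depend on $N>2rk$. Fatou's lemma gives $\liminf A^{-1}L^2\,\mathbb E\,T^Lu(0)\ge\mathbb P(T^ku(0)>0)$. The right side tends to $1$ as $k\to\infty$. ∎

**Lemma A.1.** *If $u:\mathbb Z^d\to[0,1]$ vanishes on $\{j:|j-i|_\infty<R\}$, then $T^lu(i)\le ClR^{-6}$.*

*Proof.* We may assume $i=0$, $l\ge1$ and $R\ge4r$. For a constant $R_0\ge2r$, let $\Psi(s)=1$ for $s\le R_0$ and $\Psi(s)=(R_0/s)^4$ otherwise. Regard $\Psi$ as a function of one coordinate.

For $s>R_0$, Taylor's formula and the symmetry of $Q$ give $P\Psi(s)\le\Psi(s)(1+C_0/s^2)$, with $C_0$ independent of $R_0$. By (3) and the Lipschitz property,
$$T\Psi(s)\le\Psi(s)\big(1+(C_0-cR_0^2)/s^2\big).$$
Thus $T\Psi\le\Psi$ everywhere once $R_0$ is large enough.

Since $u(j)\le\sum_{k=1}^d\sum_\pm\Psi(R\pm j_k)$, subadditivity gives the same bound for every iterate of $u$. All iterates are therefore at most $CR^{-4}$ on $\{|j|_\infty\le3R/4\}$.

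Let $X_k$ be the random walk from $0$ with transition operator $P$. Then $(T^{l-k}u)(X_k)$ is a submartingale. Stop it when $|X_k|_\infty\ge R/2$ or $k=l$. Kolmogorov's maximal inequality gives
$$T^lu(0)\le CR^{-4}\,\mathbb P\big(\max_{k\le l}|X_k|_\infty\ge R/2\big)\le ClR^{-6}.\qquad∎$$

## B Kernels of infinite depth

This section proves Theorem 3.3. Write $u_l=T^lu^L$.

**Subsequences.** Pass to a subsequence along which the $[u^L]$-mass of every rational open ball converges in $[0,\infty]$. Let $S^c$ be the union of the balls with a finite limit. Vague compactness on $S^c$ provides $\mu$.

**Compactness.** Suppose that $a_{l+1}=Pa_l+L^{-1}q_l$, where the arrays $a_l,q_l$ are uniformly bounded for $l/L$ in compact subsets of $(0,\infty)$. In such a range, $\|a_l-P^ka_{l-k}\|_\infty\le Ck/L$ for $1\le k\le l/2$. The bound on $\|p_k(\cdot+j)-p_k\|_1$ then gives
$$|a_l(i+j)-a_l(i)|\le C\Big(\frac kL+\frac{|j|}{\sqrt k}\Big),\qquad |a_{l+k'}(i)-a_l(i)|\le C\Big(\frac{k+k'}L+\sqrt{\frac{k'}k}\Big).$$
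Taking $k$ to be a small multiple of $L$ shows that the functions $a_{\lfloor tL\rfloor}(\lfloor\xi y\rfloor)$ are asymptotically equicontinuous. They therefore have locally uniform subsequential limits.

Apply this to $a_l=L^2u_l/A$ and $q_l=-L^3g(Pu_l)/A$, which are bounded by Lemma 3.1(3). If $a\to U$, then $q\to-c\sqrt A\,U^{3/2}=-2U^{3/2}$. By the central limit theorem and dominated convergence, we may pass to the limit in
$$a_{l'}=P^{l'-l}a_l+L^{-1}\sum_{j=l}^{l'-1}P^{l'-1-j}q_j .$$
So $U$ is a mild solution of (1) on $t>0$, with $0\le U\le t^{-2}$. By parabolic regularity it is classical. It remains to show that its initial trace is $(S,\mu)$.

**Bounded mass is retained.** Suppose that $0\le v^L\le1$ and $[v^L](\mathbb R^d)\le M$. In (4) we have $\gamma_j\le C\|v^L\|_1^{1/2}(j+1)^{-d/4}$. Since $d\le3$,
$$\sum_{j<tL}\gamma_j\le C\sqrt M\,t^{1-d/4}$$
for large $L$. By (4) and the central limit theorem, every $\psi\in C_c(\mathbb R^d)$ satisfies
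$$\lim_{t\to0}\limsup_{L\to\infty}\Big|\int\psi\,d[T^{\lfloor tL\rfloor}v^L]-\int\psi\,d[v^L]\Big|=0.\tag{5}$$

**The singular part.** Let $O$ be an open set meeting $S$. Choose $\psi\in C_c(O)$ with $0\le\psi\le1$ that equals $1$ on an open ball meeting $S$. For any $M$ and all large $L$, there is $0\le v^L\le u^L$ such that $[v^L]$ is supported in this ball and has mass $M$. Monotonicity and (5) give $\liminf_{t\to0}\int_OU(t,y)\,dy\ge M$. As $M$ is arbitrary, the limit is infinite.

**The regular part.** Let $0\le\psi\in C_c(S^c)$. Choose $\chi\in C_c(S^c)$ with $0\le\chi\le1$ that equals $1$ on a neighborhood of $\operatorname{supp}\psi$. Put $v^L=\chi(\cdot/\xi)u^L$. Then
$$T^lv^L\le u_l\le T^lv^L+T^l(u^L-v^L).$$
For $l=\lfloor tL\rfloor$, Lemma A.1 bounds the last term by $CtL^{-2}$ on $\xi\cdot\operatorname{supp}\psi$. The measures $[v^L]$ have bounded mass, and $\int\psi\,d[v^L]\to\int\psi\,d\mu$. Hence (5) gives $\int\psi\,U(t,\cdot)\to\int\psi\,d\mu$ as $t\to0$.

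By the theorem of Marcus and Véron, $U=U_{S,\mu}$. This proves part 1.

**The tangent kernel.** We have $|\Theta^{(l)}|\le l+2$ and
$$\Theta^{(l+1)}=P\Theta^{(l)}-g'(Pu_l)P\Theta^{(l)}+1-u_{l+1}.$$
Moreover, $g'(Pu_l)\le C/l$ and $Lg'(Pu_l)\to3\sqrt U$. The compactness argument therefore applies to $a_l=\Theta^{(l)}/L$. Every limit is a mild solution of the stated equation with $|V|\le t$.

The difference $W$ of two such solutions solves $\partial_tW=\frac12\Delta W-3\sqrt U\,W$. The Feynman–Kac formula gives $\|W(t)\|_\infty\le\|W(s)\|_\infty\le2s$ for $0<s<t$. Hence $W=0$. ∎

## C Positional bias of a finite perturbation

**Proof of Theorem 3.4(1).** The assumptions give $[u^L]\to(\{0\},0)$, so Theorem 3.3 yields locally uniform convergence. By Lemmas 3.1 and A.1, for large $L$,
$$L^2T^Lu^L(i)\le C\min\{1,(|i|/\xi)^{-6}\}.$$
This bound gives uniform convergence, finiteness of $I_d$, and convergence of the sum.

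It also shows that $F$ tends to $0$ at infinity. We know that $0\le F\le1$ and $F\not\equiv0$. The strong maximum principle, applied to $F$ and to $1-F$, gives $0<F<1$. By (2), $F''<0$ at every critical point, including $0$. So $0$ is the only critical point, and $F$ strictly decreases.

A function $ae^{-bs^2}$ with $a,b>0$ cannot solve (2), because $e^{-3bs^2/2}$ is not a polynomial multiple of $e^{-bs^2}$.

Finally, integrate the mild form of (1) in $y$ and use $\int U(t,y)\,dy=t^{d/2-2}I_d$. This gives
$$(2-d/2)I_d=2\int F(|y|)^{3/2}dy<2\sqrt{F(0)}\,I_d.\qquad∎$$

**Proof of Theorem 3.4(2).** Apply (4) to $u=\mathbf 1_0$. Since $Pe_l\le P^{l+1-k}e_k$ with $k=\lfloor l/2\rfloor$,
$$\gamma_l\le CM_{\lfloor l/2\rfloor}^{1/2}\,l^{-d/4}.$$
For $d\ge5$ this is summable, so the decreasing sequence $M_l$ has a positive limit.

For $d=4$ we claim that $M_l\to0$. Suppose instead that $M_l\ge M>0$ for all $l$. As $Pe_l\le p_{l+1}$, a ball of $O(l^2)$ sites carries mass at least $M/2$ of $Pe_l$. By (3) and Hölder's inequality,
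$$M_l-M_{l+1}=\sum_ig(Pe_l(i))\ge1/(Cl).$$
The right side is not summable, which is a contradiction.

So $\gamma_l=o(1/l)$ for all $d\ge4$. For fixed $\eta\in(0,\frac12]$ and $k=\lceil\eta l\rceil$, (4) now gives
$$e_l=(1-o(1))P^{l-k}e_k\ \text{ uniformly},\qquad M_l\sim M_k.\tag{6}$$
Let $q_l=(lM_l)^{-1}\sum_i|i|^2e_l(i)$. With $\eta=\frac12$, (6) gives $q_l\le\frac23(q_{\lceil l/2\rceil}+d\sigma^2)$ for large $l$. Hence $q_l$ is bounded.

The probability vector $e_k/M_k$ thus has first absolute moment $O(\sqrt{\eta l})$. Combining (6), the local limit theorem and the Lipschitz property of Gaussian densities, we get
$$\limsup_{L\to\infty}\ \sup_i|\xi^de_L(i)/M_L-\varphi(i/\xi)|\le C\sqrt\eta .$$
Letting $\eta\to0$ proves the Gaussian limit. The same limit follows for $Pe_L$.

By Scheffé's lemma, the rescaled densities also converge in $L^1$, and hence in $L^{3/2}$. For $d=4$ we have $\int\varphi^{3/2}=2/(9\pi)$, so
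$$M_l-M_{l+1}\sim\frac{2c\,M_l^{3/2}}{9\pi\sigma^2l},\qquad M_{l+1}^{-1/2}-M_l^{-1/2}\sim\frac{c}{9\pi\sigma^2l}.$$
Summing over $l$ and using $A=4/c^2$ completes the proof. ∎

## D The equivariant network

From now on, we rescale $\hat f$ by $\omega^{-1/2}$ for the equivariant and trace heads, and by $(n/\omega)^{1/2}$ for the GAP head. This does not change any label.

For the first two heads, the covariance becomes $\rho=1-(1-K)/\omega$, and $\rho(x,x)=1$. For independent random images $x,x'$, the variable $\rho(x,x')$ has mean zero. It is also at least $-o(1)$, by Lemmas 3.1 and 3.2. Hence
$$\mathbb E|\rho(x,x')|\to0.\tag{7}$$

Let $D(z,z')^2=\mathbb E(\hat f(z)-\hat f(z'))^2$. If $z,z'$ differ only at pixel $i$, Lemma 3.1(2) gives $D\le CL|z_i-z_i'|$ for all three heads. For the GAP head this uses $D_{\rm GAP}^2\le nD_{\rm Tr}^2$, which is Jensen's inequality.

So $B(x)$ is covered by $n(CL/\eta)^\zeta$ balls of $D$-radius $\eta\le1$. If $L\le n^2$ and $s^2\log n\to0$, Dudley's entropy bound [1] gives, uniformly in $x$,
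$$\mathbb E\sup_{\substack{z,z'\in B(x)\\ D(z,z')\le s}}|\hat f(z)-\hat f(z')|\le C\int_0^s\sqrt{\log(n/\eta)}\,d\eta\to0.\tag{8}$$

Since $T^Lu(0)$ depends only on the values of $u$ in the receptive field, we may extend $u$ beyond it as convenient.

**Proof of Theorem 3.5(1).** Let $d\le3$. Fix $k$ pixels, and let $x^1,\dots,x^k$ be obtained from $x^0=x$ by negating one of them. Any two of these images differ in one or two fixed pixels. By Theorem 3.4(1), all pairwise correlations tend to $1-F(0)$. Therefore
$$(\hat f(x^j))_{j=0}^k\ \Rightarrow\ \big(\sqrt{1-F(0)}\,Z+\sqrt{F(0)}\,Z_j\big)_{j=0}^k,$$
with independent standard Gaussians $Z,Z_j$. As $F(0)>0$, the probability that all these variables have the same sign tends to $0$ as $k\to\infty$. Hence $\mathbb E\mathcal V\to1$.

Let $d\ge4$. By Theorem 3.4(2), every $z\in B(x)$ satisfies $D(x,z)^2\le2\|e_L\|_\infty/\omega\le C/\log^2L$. Since $\log n\le C\log L$, (8) shows that $\sup_{z\in B(x)}|\hat f(z)-\hat f(x)|\to0$ in probability. As $\hat f(x)$ is standard Gaussian, $\mathbb E\mathcal V\to0$. ∎

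**Proof of Theorem 3.5(2).** The discrepancy $u$ of $x$ and $x^\epsilon$ is an i.i.d. Bernoulli($\epsilon$) array. Write $u_l=T^lu$. Given the two images, their labels differ with probability $\pi^{-1}\arccos(1-u_L(0)/\omega)$.

For two independent such pairs, the cross-correlations vanish by (7). Gaussian orthant probabilities are uniformly continuous in the correlation matrix, so $\operatorname{Var}\mathrm{NS}_\epsilon\to0$. It thus suffices to show that $A^{-1}L^2u_L(0)\Rightarrow Y_\theta$. For $\theta=0$ this follows from subadditivity, which gives $\mathbb Eu_L(0)\le\epsilon M_L$.

*The case $d\le3$.* Here $\epsilon\xi^d\to\theta/I_d$. For $0<\theta<\infty$, the negated pixels, rescaled by $\xi$, converge in law to $\Pi$. By Skorokhod's theorem, we may assume that they converge almost surely. Each carries mass tending to infinity, so $[u]\to(\Pi,0)$ and Theorem 3.3 applies. The strong maximum principle, applied to $U$ and to $t^{-2}-U$, gives $0<Y_\theta<1$.

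For $\theta=\infty$, each ball contains a rescaled negated pixel with probability tending to $1$. So every subsequence has a further subsequence along which $[u]\to(\mathbb R^d,0)$ almost surely. The limit is then $1$.

*The case $d\ge4$.* By monotonicity in $\epsilon$, we may assume $0<\theta<\infty$. Subadditivity gives
$$u_l\le\tilde u_l:=\sum_ju(j)\,e_l(\cdot-j).$$
Put $a_j=Pe_l(-j)$, so that $\sum_ja_j=M_l$ and $\sum_jg(a_j)=M_l-M_{l+1}$. Since $g(s)=sh(s)$ and $h$ is $\frac12$-Hölder,
$$\mathbb E\,g(Pu_l(0))\le\sum_j\epsilon a_j\,\mathbb E\,h\Big(a_j+\sum_{j'\ne j}a_{j'}u(j')\Big)\le\epsilon(M_l-M_{l+1})+C(\epsilon M_l)^{3/2}.$$
The left side equals $\mathbb Eu_l(0)-\mathbb Eu_{l+1}(0)$, and $\mathbb E\tilde u_l(0)=\epsilon M_l$. Sum over $l<k=\lceil\eta L\rceil$, with $\eta\in(0,1)$ fixed. By Theorem 3.4(2),
$$\mathbb E(\tilde u_k-u_k)(0)\le C\sum_{l<k}(\epsilon M_l)^{3/2}\le(C\eta+o(1))L^{-2}.$$
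Moreover, $\mathbb E\tilde u_k(0)\sim\bar u:=\theta A/L^2$ and $\operatorname{Var}\tilde u_k(0)\le\epsilon M_k\|e_k\|_\infty=o(L^{-4})$. Lemma 3.1(2) and stationarity now give
$$\mathbb E\big|u_L(0)-\phi^{\circ(L-k)}(\bar u)\big|\le\mathbb E|u_k(0)-\bar u|\le(C\eta+o(1))L^{-2}.$$
By (3), $A^{-1}L^2\phi^{\circ(L-k)}(\bar u)\to(\theta^{-1/2}+1-\eta)^{-2}$. Let $\eta\to0$. ∎

## E Trace and GAP networks

This section proves Theorem 3.6. We first estimate distances for the trace head, and then show that pooling changes them negligibly. Throughout, $d\le3$ and $\rho$ refers to the trace head. Set
$$\alpha_\pm=L^{d/4-1}(\log L)^{\pm1},\qquad\delta'=\min(\delta,1).$$

**Lemma E.1.** *For the trace head, $D\le C$. Moreover, uniformly in the images $z,z'$:*

1. *If $|z_i-z_i'|\ge\alpha_+$ for some $i$, then $D^2\ge\delta'/C$. If in addition $\delta\to0$, then $D^2\ge(2-o(1))\delta$.*
2. *If $z,z'$ agree outside a cube of side $\sqrt L/\log L$, then $D^2\le(2+o(1))\delta$.*
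3. *If $z,z'$ differ in one pixel, by at most $\alpha_-$, then $D^2\le C\delta/\log^2L$.*

*Proof.* We have $D^2=\frac2{\omega n}\sum_{i\in\Lambda}T^Lu(i)$, where $u$ is the periodic discrepancy. So $D\le C$ by Lemmas 3.1 and 3.2.

For part 1, translate so that $u\ge\frac14\alpha_+^2\mathbf 1_0$. Apply Theorem 3.4(1) to this smaller array, and sum over a period centered at the origin. The period contains at least $\min(N,\xi)^d/C$ sites with $|i|\le\xi$, which gives the first bound. If $\delta\to0$, then $N/\xi\to\infty$, which gives the second.

For part 2, monotonicity and subadditivity bound the sum by $\|T^L\mathbf 1_{\rm cube}\|_1$, and Theorem 3.4(1) applies. For part 3, Lemma 3.1(2) gives $D^2\le CL^2\alpha_-^2/n$. ∎

Call an array $u:\mathbb Z^d\to[0,1]$ *$R$-dense* if every cube of side $R$ contains a site where $u\ge\frac12$.

**Lemma E.2.** *If $u$ and $v$ are $R$-dense, then $|T^Lu-T^Lv|\le C(R^2/L)^{5/2}P^L|u-v|$.*

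*Proof.* There is a constant $C_1$ such that every $R$-dense array satisfies $T^lu\ge\frac34A/l^2$ for all $l\ge C_1R^2$. Otherwise, take counterexamples with $l/R^2\to\infty$, translated so that they fail at the origin. At depth $L=l$, their measures converge to $(\mathbb R^d,0)$. This contradicts Theorem 3.3.

By (3) and concavity, $0\le\phi'\le1-5/(2l)$ on $[\frac34A/l^2,\infty)$ for large $l$. Multiply these Lipschitz constants over $C_1R^2\le l<L$, and use the constant $1$ for earlier layers. ∎

The covariance of the GAP head is $\rho(x,z)+\Gamma(x,z)$, where $\Gamma(x,z)=\sum_{a\ne0}\rho(x,s_az)$.

**Lemma E.3.** *With probability tending to $1$ over a random image $x$, all $z,z'\in B(x)$ satisfy*
$$|D_{\rm GAP}(z,z')^2-D_{\rm Tr}(z,z')^2|\le n^{-1/13}.$$
*For independent random images $x,x'$, both $\Gamma(x,x)$ and $\Gamma(x,x')$ tend to $0$ in probability.*

*Proof.* We begin with an independence property. Place independent uniform unit vectors on the vertices of a multigraph, and label each edge by the inner product of its endpoints. If two edge-disjoint subgraphs share at most one vertex, their labels are independent. To see this, condition on the shared vector and use rotation invariance.

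By induction, distinct blocks of the graph have independent labels. In particular, the labels of a forest are i.i.d. Recall that two distinct edges lie in the same block exactly when a cycle contains both, where parallel edges count as a cycle.

For $S\subseteq\Lambda$ and $a\neq0$, the edges $i\to i+a$, $i\in S$, form disjoint paths and cycles. They therefore contain a forest with at least $|S|/2$ edges. They contain no cycle unless $a\in S-S$.

*Distances.* Let $R=\lceil\log^2n\rceil$. An inner product is nonpositive with probability at least $\frac12$. By the forest property and a union bound, the following event has probability at least $1-Cn^2e^{-R/C}$: for every $a\ne0$, every cube of side $R$ contains three sites with $\langle x_i,x_{i+a}\rangle\le0$. At such a site, the discrepancy is at least $1-1/\pi>\frac12$.

For $z,z'\in B(x)$, the discrepancies of $(z,s_az')$ and $(x,s_ax)$ differ at no more than two sites. On the above event, both are thus $R$-dense. Lemmas 3.1(2) and E.2 give
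$$|\rho(z,s_az')-\rho(x,s_ax)|\le Cn^{-1}L^2\min\{1,(R^2/L)^{5/2}\}.$$
Now
$$D_{\rm GAP}^2-D_{\rm Tr}^2=\sum_{a\ne0}\big[\rho(z,s_az)-\rho(z,s_az')-\rho(z',s_az)+\rho(z',s_az')\big].$$
A summand vanishes unless one receptive field contains both a site where $z\ne z'$ and a site where $s_az\ne s_az'$. At most $\min(n,CL^d)$ shifts qualify. The sum is therefore bounded in absolute value by $C\min(L^5/n,\,R^5L^{-1/2})$. Considering $L\le n^{1/6}$ and $L>n^{1/6}$ separately, this is at most $n^{-1/13}$ for large $n$.

*The mean of $\Gamma(x,x)$.* Expand $K^{\rm Tr}=\sum_{\mathbf k}b_{\mathbf k}\prod_{i\in\Lambda}(\Sigma_i^{(0)})^{k_i}$. The coefficients are nonnegative and invariant under translations of $\mathbf k$. Let $S_{\mathbf k}$ be the support of $\mathbf k$.

Fix $\beta'\in(0,1)$, and let $u$ be i.i.d. Bernoulli with $\mathbb P(u(i)=0)=\beta'$. Lemma 3.2 gives
$$\sum_{\mathbf k\ne0}b_{\mathbf k}\,\beta'^{\,|S_{\mathbf k}|}=\phi^{\circ L}(1)-\mathbb E\,T^Lu(0)=o(\omega).\tag{9}$$

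Let $Z_{\mathbf k,a}=\prod_i\kappa_1(\langle x_i,x_{i+a}\rangle)^{k_i}\in[0,1]$, and let $\beta=\mathbb E\kappa_1(\langle x_0,x_0'\rangle)<1$. By the forest property, $\mathbb EZ_{\mathbf k,a}\le\beta^{|S_{\mathbf k}|/2}$. Unless $a\in S_{\mathbf k}-S_{\mathbf k}$, this expectation equals the one for independent images, which obeys the same bound. The latter expectations, weighted by $b_{\mathbf k}$, sum to $\lambda_0$. Hence, by (9),
$$|\mathbb E\,\Gamma(x,x)|\le\omega^{-1}\sum_{\mathbf k\ne0}b_{\mathbf k}|S_{\mathbf k}|^2\beta^{|S_{\mathbf k}|/2}\to0 .$$

*The variance.* Fix $\mathbf k,\mathbf k'\ne0$ with supports $S,S'$. Put $E=S\cup S'$ and $s=|S|+|S'|$. By Cauchy–Schwarz,
$$|\operatorname{Cov}(Z_{\mathbf k,a},Z_{\mathbf k',a'})|\le\beta^{s/4}.$$
The covariance vanishes unless some cycle uses edges from both families $\{i\to i+a\}_{i\in S}$ and $\{i\to i+a'\}_{i\in S'}$. There are two possibilities for such a cycle.

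- It is directed. Then all its vertices lie in $E$, so $a,a'\in E-E$.
- It has a vertex with two outgoing edges and a vertex with two incoming edges. At each of these, the two edges come from different families. So $S\cap S'\ne\emptyset$ and $a-a'\in E-E$.

At most $s^4+ns^2\mathbf 1\{S\cap S'\ne\emptyset\}$ pairs $(a,a')$ therefore contribute. At most $s^2$ of the $n$ translations make $S'$ meet $S$. Averaging over translations of $\mathbf k'$ and using (9), we obtain
$$\operatorname{Var}\Gamma(x,x)\le\frac2{\omega^2}\sum_{\mathbf k,\mathbf k'\ne0}b_{\mathbf k}b_{\mathbf k'}\,s^4\beta^{s/4}\le\frac C{\omega^2}\Big(\sum_{\mathbf k\ne0}b_{\mathbf k}\beta^{|S_{\mathbf k}|/8}\Big)^2\to0 .$$

For $\Gamma(x,x')$, the edges run from the pixels of $x$ to those of $x'$. The mean is zero and there are no directed cycles, so the same variance bound holds. ∎

**Proof of Theorem 3.6.** By (7) and Lemma E.3, for either head, $(\hat f(x),\hat f(x'))$ converges in law to a pair of independent standard Gaussians. Put
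$$G^\pm(x)=\sup_{z\in B(x)}\pm(\hat f(z)-\hat f(x)).$$
The image $x$ is vulnerable exactly when $0<\hat f(x)<G^-$ or $-G^+<\hat f(x)<0$.

We will show that $G^\pm\to\sqrt{2\tau}$ in probability. It then follows that $\mathbb E\mathcal V\to\mathbb P(|Z|<\sqrt{2\tau})=\operatorname{erf}\sqrt\tau$ and $\mathbb E\mathcal V^2\to(\operatorname{erf}\sqrt\tau)^2$, which proves the theorem.

By symmetry, it suffices to treat $G=G^+$. Fix $x$ in the event of Lemma E.3. The bounds of Lemma E.1 then hold on $B(x)$ for both heads, up to an additive error $n^{-1/13}=o(1/\log n)$ in $D^2$. If $\tau>0$, then $\delta'\ge1/(C\log n)$, so this error is $o(\delta')$. If $\tau<\infty$, then $\delta\to0$ and $L=o(N^2)$, so (8) is available.

We use two standard facts about centered Gaussian families [1]. First, a supremum is sub-Gaussian around its mean, with variance proxy the largest individual variance. Second, by the Sudakov–Fernique inequality, $k\to\infty$ variables whose squared distances are all at least $2v$ have expected maximum at least $(1-o(1))\sqrt{2v\log k}$. If the squared distances are all at most $2v$, the expected maximum is at most $\sqrt{2v\log k}$.

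*The case $\tau=0$.* By Lemma E.1(2), $D(x,z)^2=o(1/\log n)$ uniformly on $B(x)$. So $G\to0$ by (8).

*Lower bound for $\tau>0$.* For each pixel $i$, take a maximal $\alpha_+$-separated subset of $\mathbb S^{\zeta-1}$ containing $x_i$. Let $B_+$ consist of the images obtained by replacing one pixel with another element of its set. Then $\log|B_+|\sim H$. Any two members of $B_+$ differ by at least $\alpha_+$ in some pixel.

By Lemma E.1(1), $\mathbb EG\ge\sqrt{\delta'H}/C$. If $\tau=\infty$, this tends to infinity while $\operatorname{Var}G\le C$, so $G\to\infty$. If $0<\tau<\infty$, the same lemma gives
$$\mathbb EG\ge(1-o(1))\sqrt{2\delta H}\to\sqrt{2\tau}.$$

*Upper bound for $0<\tau<\infty$.* Now $\delta$ is of order $1/\log n$, and $\log L$ is of order $\log n$. Let $B_-$ consist of the images obtained by giving one pixel a value from a minimal $\alpha_-$-net of the sphere. Then $\log|B_-|\le(1+o(1))H$. By Lemma E.1(3) and (8), restricting the supremum to $B_-$ changes $\mathbb EG$ by $o(1)$.

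Partition $\Lambda$ into $(\log n)^{O(1)}$ boxes of side at most $\sqrt L/\log L$. Group the members of $B_-$ by the box containing the altered pixel. By Lemma E.1(2), the maximum over each group has mean at most $(1+o(1))\sqrt{2\delta H}$ and variance proxy $O(\delta)$. Hence
$$\mathbb EG\le(1+o(1))\sqrt{2\delta H}+C\sqrt{\delta\log\log n}+o(1)\to\sqrt{2\tau}.$$
Since $\operatorname{Var}G\le C\delta\to0$, we conclude that $G\to\sqrt{2\tau}$ in probability. ∎

## F Finite width

**Proof of Theorem 3.7.** Let $\hat\Sigma^{(l)}_{ij}(x,z)=\frac2m\langle f_i^{(l)}(x),f_j^{(l)}(z)\rangle$. Its infinite-width value is $\Sigma^{(l)}_0(s_ix,s_jz)$.

Given the earlier layers, each entry is an average of $m$ independent sub-exponential variables with mean $s\kappa_1(e/s)$. Here $e$ is the covariance of the two pre-activations, and $s$ is the geometric mean of their variances. For $l\ge1$, this covariance and these variances are patch averages of entries of $\hat\Sigma^{(l-1)}$. On the cone $|e|\le s$, both partial derivatives of $s\kappa_1(e/s)$ lie in $[0,1]$.

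Put $\eta=n^{-2}L^{-4}$. As long as the variances are at most $2$, Bernstein's inequality shows that an entry deviates from its conditional mean by more than $\eta$ with probability at most $2e^{-m\eta^2/C}\le2e^{-nL/C}$.

Suppose that no such deviation occurs up to layer $l$. By induction, the entries $\hat\Sigma^{(l)}_{ii}(x,x)$ are then within $(l+1)\eta$ of $1$, and all entries are within $(l+1)^2\eta$ of their limits. There are $4^nn^2(L+1)$ entries in total, so this holds up to layer $L$ with probability tending to $1$.

Condition on hidden layers with this property. Each head is then exactly a centered Gaussian field. After centering and rescaling, its covariance differs from the infinite-width one by at most $CnL^4\eta=C/n$, uniformly over pairs of images.

The proofs of Theorems 3.5 and 3.6 use the field only through limits of its covariances, bounds on $D^2$, and the covering estimate behind (8). An additive error $C/n$ does not affect the first two. The third is automatic, since $|B(x)|=n+1$ for binary images. ∎
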